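# The Price of Inhomogeneity in Decentralized Estimation with Fixed-Length Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a parameter in $[-V,V]$ from fixed-length sensor messages, without feedback or shared randomness. The noises are zero mean, uncorrelated and bounded by $V$, with known variance bounds. Their distributions are otherwise unknown and may differ across sensors. For variance bound $\sigma^2$, Luo and Xiao showed that about $C=\log_2(V/\sigma)$ bits per sensor bring the mean squared error (MSE) within a constant factor of that of the Best Linear Unbiased Estimator (BLUE). We ask what can be achieved with $b$ bits, and answer in the limit where first the number of sensors $K$ and then $V/\sigma$ grow. For every fixed $b$, the minimax MSE has order $(\sigma^2/K)(V/\sigma)^{2^b/(2^b-1)}$. The efficiency relative to BLUE stays polynomially small in $V/\sigma$ until $b$ reaches $\log_2C+O(1)$. When $b-\log_2C\to\infty$, the optimal efficiency is $(1+o(1))\min\{1,(b-\log_2C)/C\}$. The overhead of $\log_2C$ bits is caused by the differences among the noise distributions, and is avoidable for i.i.d. noises. The bounds also cover networks with finitely many different variance bounds and message lengths.

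## 1 Introduction

The sensors of a large network usually transmit packets of a prescribed size, and their noise distributions are rarely known. A decentralized estimation scheme (DES) is called universal if it does not require these distributions. When all sensors share one distribution, short messages need not be a serious obstacle, because different sensors can report different features of that distribution. When the distributions differ, the reported features no longer describe a common object. This paper quantifies the resulting loss.

Luo [1] constructed a one-bit universal DES with MSE of order $V^2/K$, where $V$ bounds the parameter and the noise. This order is optimal when only the range of the noise is constrained [2]. For inhomogeneous noises, Luo and Xiao [3] came within a factor $25/8$ of BLUE by letting a sensor with variance $\sigma^2$ send about $C=\log_2(V/\sigma)$ bits. They interpreted this length as the capacity of a virtual channel from nature to the sensor, and noted that their design does not obey a fixed bandwidth limit. With $b$ bits, their quantizer guarantees an MSE of order $(\sigma^2+4^{-b}V^2)/K$.

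Much more is now known for i.i.d. observations. Lau and Scarlett [4] showed that accuracy $\epsilon$ is attainable, at fixed confidence, from $O(C+(\sigma/\epsilon)^2\log(\sigma/\epsilon))$ adaptively chosen one-bit messages, and that this is optimal. Miao [5] and Lau and Scarlett [6], among others, obtained the same rate without feedback. A cost linear in $V/\sigma$ is known when the quantization cells are restricted to unions of a few intervals [4, 6]. These results leave open the setting of [3], in which the quantizers are unrestricted but there is neither a common noise distribution nor randomness shared with the fusion center.

We treat that setting here. Suppose that all sensors have variance bound $\sigma^2$ and send $b$ bits. Put $R=V/\sigma$, and let $K\to\infty$ and then $R\to\infty$. We prove that the best ratio of $\sigma^2/K$ to the worst-case MSE is as follows.

| Message length | Optimal asymptotic efficiency |
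|---|---|
| $b$ fixed | of order $R^{-2^b/(2^b-1)}$ |
| $b\to\infty$ and $b-\log_2C\to-\infty$ | $R^{-1+o(1)}$ |
| $b-\log_2C\to+\infty$ | $(1+o(1))\min\{1,(b-\log_2C)/C\}$ |

Thus one, two and three bits lose factors of order $R^2$, $R^{4/3}$ and $R^{8/7}$. The converses hold for arbitrary randomized quantizers and arbitrary fusion rules, even when the noises are independent. Newman's simulation of public coins by private ones [7] suggests that an overhead of order $\log C$ bits should suffice. We show that it is necessary, with coefficient exactly one.

Section 2 states the model, and Section 3 reduces the lower bounds to a property of a single quantizer. Sections 4 and 5 construct a DES for short and long messages respectively, and prove matching converses. Section 6 concludes.

## 2 Problem Formulation

The sensors observe

$$x_k=\theta+n_k,\qquad k=1,\dots,K,\qquad \theta\in[-V,V].\tag{2.1}$$

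The noises may have any joint distribution satisfying

$$\mathrm E\,n_k=0,\qquad \mathrm E\,n_k^2\le\sigma_k^2,\qquad |n_k|\le V,\qquad \mathrm E\,n_jn_k=0\quad(j\ne k).\tag{2.2}$$

Sensor $k$ has $b_k\ge1$ bits, and thus $N_k=2^{b_k}$ symbols. It draws its message $m_k$ from a conditional distribution $Q_k(\cdot|x_k)$, which we call its quantizer. As in [3], randomization is local: given the observations, the messages are independent, and the fusion center sees only the messages. It outputs $\bar\theta_K=\Gamma(m_1,\dots,m_K)$. The minimax MSE is

$$D_K=\inf_{\Gamma,Q_1,\dots,Q_K}\ \sup\ \mathrm E(\bar\theta_K-\theta)^2,\tag{2.3}$$

where the supremum is over $\theta$ and all noises satisfying (2.2). The design may depend on $K$, $V$ and all pairs $(\sigma_k,b_k)$. In particular, the fusion center knows the variance bounds, which in [3] it infers approximately from the message lengths.

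Throughout, $\log$ has base two, and

$$R_k=V/\sigma_k,\qquad C_k=\log R_k,\qquad w_k=b_k-\log C_k.$$

We assume that $R_k\ge8$ and that the types $(\sigma_k,b_k)$ come from a fixed finite list. "For large $K$" means beyond a threshold depending on $V$, this list and any stated tolerance. We omit the index $k$ when discussing one sensor. For a network of one type, the *optimal asymptotic efficiency* is any limit point of $\sigma^2/(KD_K)$ as $K\to\infty$. Our bounds apply to every limit point.

To *round* $x$ to a set of levels means to replace it at random by one of the adjacent levels $a\le x\le a'$, so that the mean is $x$. The variance is then $(x-a)(a'-x)$. A *pilot* is a sensor that rounds its observation to $\{-2V,2V\}$, which takes one bit.

## 3 A Lower Bound for an Arbitrary Universal DES

Choose $\delta>0$, no larger than any $\sigma$ in the list, such that $V/4\in\delta\mathbb Z$. Let

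$$\mathcal X=\delta\mathbb Z\cap[-V/2,V/2],\qquad \Theta=\delta\mathbb Z\cap[-V/4,V/4].$$

For a quantizer $Q$ and $u\in\Theta$, let $\Lambda(Q,u)$ be the infimum of the numbers $\Lambda$ for which some function $g$ satisfies, for all $x\in\mathcal X$,

$$\sum_m g(m)Q(m|x)=x-u,\tag{3.1}$$

$$\sum_m g(m)^2Q(m|x)\le\Lambda\,(|x-u|+2\sigma)^2.\tag{3.2}$$

The infimum is $\infty$ if (3.1) has no solution. Taking $x=u+V/4$ and applying Jensen's inequality gives

$$1/\Lambda(Q,u)\le(1+8/R)^2\le4.\tag{3.3}$$

Define

$$\beta(Q)=\frac1{|\Theta|}\sum_{u\in\Theta}\frac1{\Lambda(Q,u)}.$$

The next lemma shows that $\beta$ limits what a sensor can contribute, even to a biased or nonlinear fusion rule. Its proof follows the classical method of least favorable parametric submodels, with a separate submodel for each sensor.

**Lemma 3.1.** *Let $e_k>0$ depend only on the type of sensor $k$, and suppose that $\beta(Q)\le e_k$ for every quantizer of that type. Then*

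$$\liminf_{K\to\infty}\ D_K\sum_{k=1}^K\frac{e_k}{\sigma_k^2}\ge1.$$

*This remains true if the noises are required to be independent.*

**Proof.** Fix $0<\eta<1/2$. For a distribution $P$ with full support on $\mathcal X$ and a function $h$ on $\mathcal X$, put

$$F(Q;P,h)=\sum_m\frac{\big(\sum_xh(x)Q(m|x)\big)^2}{\sum_xP(x)Q(m|x)},$$

with $0/0=0$. We first show that, for each $Q$ and $u$, there are such a $P$, with mean $u$ and variance at most $(1-\eta/2)\sigma^2$, and an $h$ satisfying

$$\sum_xh(x)=0,\qquad\sum_xxh(x)=1,\qquad F(Q;P,h)\le\frac1{(1-\eta)\sigma^2\Lambda(Q,u)}.\tag{3.4}$$

Let $\mathcal P$ be the set of distributions on $\mathcal X$ with mean $u$ and variance at most $\sigma^2$. For each $x$, with $d=|x-u|$, some member of $\mathcal P$ gives $x$ mass at least $p=\sigma^2/(d+2\sigma)^2$. For $x=u$, use the point mass. Otherwise choose a point of $\mathcal X$ on the opposite side of $u$, at distance $d'\in[\sigma,2\sigma]$. Put mass $p$ at $x$, mass $pd/d'$ at that point, and the rest at $u$. The variance is $pd(d+d')\le\sigma^2$. Averaging these distributions over $x$, and mixing equally with the point mass at $u$, gives a full-support $P_0\in\mathcal P$ with variance at most $\sigma^2/2$.

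Suppose that (3.1) has no solution. Then some $h$ is orthogonal to every function $Q(m|\cdot)$ and has $\sum_xh(x)(x-u)=1$. Since these functions sum to one, $\sum_xh(x)=0$. Thus (3.4) holds with $P=P_0$ and $F=0$.

Otherwise, let $\mathcal G$ be the affine space of solutions of (3.1). The preceding construction shows that $\max_{P\in\mathcal P}\mathrm E_Pg^2\ge\sigma^2\Lambda(Q,u)$ for every $g\in\mathcal G$. The quantity $\mathrm E_Pg^2$ is continuous, linear in $P$ and convex in $g$, and $\mathcal P$ is compact and convex. Sion's minimax theorem [8] therefore gives $P^*\in\mathcal P$ with $\inf_{\mathcal G}\mathrm E_{P^*}g^2\ge\sigma^2\Lambda(Q,u)$.

Take $P=(1-\eta)P^*+\eta P_0$, and let $p(m)$ be the resulting message distribution. Let $g^*$ minimize $\sum_mp(m)g(m)^2$ over $\mathcal G$. The minimum $v$ is at least $(1-\eta)\sigma^2\Lambda(Q,u)$. Lagrange multipliers give a function $y$ such that

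$$p(m)g^*(m)=\sum_xy(x)Q(m|x)\qquad\text{for all }m.$$

Summing over $m$ gives $\sum_xy(x)=0$. Multiplying by $g^*(m)$ before summing gives $\sum_xy(x)(x-u)=v$. Hence $h=y/v$ satisfies (3.4), with $F=1/v$.

Next we make these choices uniform in $Q$. For fixed $(P,h)$, each term of $F$ is at most $\max_x(h(x)/P(x))^2$ times its own denominator, so $F$ is continuous in $Q$. The quantizers of a given type, restricted to $\mathcal X$, form a compact set. Hence there are finitely many families $(P_u,h_u)_{u\in\Theta}$ such that every quantizer of that type satisfies

$$\frac1{|\Theta|}\sum_uF(Q;P_u,h_u)\le\frac{e}{(1-2\eta)\sigma^2}$$

for one of them. Choose $0<t_0\le V/8$ such that $t_0|h|\le\eta P/2$ for all the finitely many pairs involved, over all types.

Now take any DES. By averaging, there are a common $u\in\Theta$ and pairs $(P_k,h_k)$ with

$$\sum_kF(Q_k;P_k,h_k)\le\frac1{1-2\eta}\sum_k\frac{e_k}{\sigma_k^2}.$$

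For $|t|\le t_0$, let the $x_k$ be independent with distributions $P_k+th_k$. Their common mean is $\theta=u+t$. Their variances are at most $(1-\eta^2/4)\sigma_k^2$, and $|x_k-\theta|\le7V/8$. Thus (2.2) holds. The Fisher information of the messages about $t$ is at most

$$I=(1-\eta/2)^{-1}\sum_kF(Q_k;P_k,h_k).$$

The van Trees inequality [9] bounds the Bayes MSE below by the reciprocal of the sum of the mean Fisher information and the information of the prior. With the prior $t_0^{-1}\cos^2(\pi t/2t_0)$, it gives $D_K\ge(I+\pi^2/t_0^2)^{-1}$. Since $t_0$ depends on neither $K$ nor the DES, the lemma follows by letting $K\to\infty$ and then $\eta\to0$. $\square$

The lemma also holds if the noises must have densities. Add independent uniform noises of sufficiently small fixed width, and apply the proof to the composed quantizers. The variance and range constraints both have room for this addition.

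## 4 A Universal DES for the Short Message Case

### 4.1 Probabilistic Quantization with Geometric Levels

Geometrically spaced levels are familiar from companding, and are used around an adaptively chosen center in [4]. Here each sensor has a fixed center $c\in[-2V,2V]$. Set $\Delta=(4R)^{1/(N-1)}$, and let $z$ be the result of rounding $x$ to the $N$ levels

$$c\pm\sigma\Delta^{2i-1},\qquad i=1,\dots,N/2.\tag{4.1}$$

The outermost levels are $c\pm4V$, so every observation is covered. We say that the sensor is *matched* to $u$ if $|c-u|\le\sigma\Delta/2$.

**Lemma 4.1.** *If the sensor is matched to $u$, then*

$$\mathrm E(z|x)=x,\qquad\operatorname{Var}(z|x)\le\Delta^2\sigma^2+4\Delta^2(x-u)^2.$$

**Proof.** Let $y=|x-c|$. If $y\le\sigma\Delta$, the variance is at most $\sigma^2\Delta^2$. Otherwise the adjacent levels are at distances $a$ and $\Delta^2a$ from $c$, for some $a\le y$. The variance is then $(y-a)(\Delta^2a-y)\le\Delta^2y^2$, and $y\le2|x-u|$. $\square$

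### 4.2 A Universal DES with Staggered Centers

Let $s$ be the smallest $\sigma$ in the list of types. Fix a grid $U\subset[-V,V]$ that contains both endpoints and has spacing between $s$ and $2s$. Put

$$S=\sum_{k=1}^K\frac1{\sigma_k^2R_k\Delta_k}.$$

We designate some sensors as pilots and assign centers to the others so that

$$\sum_{k\text{ pilot}}\frac1{\sigma_k^2}\ge2S,\qquad\sum_{k\text{ matched to }u}\frac1{\sigma_k^2\Delta_k^2}\ge\frac S{20}\quad\text{for all }u\in U.\tag{4.2}$$

Such an assignment exists for large $K$. Independently make each sensor a pilot with probability $1/2$, and otherwise choose its center uniformly in $[-2V,2V]$. Sensor $k$ is matched to a given $u$ with probability at least $\Delta_k/(16R_k)$. The sums in (4.2) thus have means at least $4S$ and $S/16$, and variances $O(K)$. Since $S$ has order $K$ and $U$ is finite, Chebyshev's inequality proves existence. We fix one such assignment as part of the design.

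The DES has two steps.

- Each pilot sends its bit. Every other sensor sends its rounded observation $z_k$ according to (4.1).
- The fusion center averages the pilot values with weights proportional to $\sigma_k^{-2}$, obtaining $\tilde\theta$. Let $\hat u$ be a point of $U$ nearest to $\tilde\theta$. For $u\in U$, let $\theta_u$ be the average of the $z_k$ over the sensors matched to $u$, with weights proportional to $(\sigma_k\Delta_k)^{-2}$. The output $\bar\theta_K$ is the projection of $\theta_{\hat u}$ onto $[\tilde\theta-s,\tilde\theta+s]$.

**Theorem 4.2.** *For large $K$, uniformly over (2.1)–(2.2), this DES satisfies*

$$\mathrm E(\bar\theta_K-\theta)^2\le9000\left(\sum_{k=1}^K\frac{R_k^{-N_k/(N_k-1)}}{\sigma_k^2}\right)^{-1}.$$

**Proof.** Suppose that $|u-\theta|\le2s$ and sensor $k$ is matched to $u$. Then $\mathrm E(x_k-u)^2\le5\sigma_k^2$, and Lemma 4.1 gives $\mathrm E(z_k-\theta)^2\le22\sigma_k^2\Delta_k^2$. Given the observations, the $z_k$ are independent with means $x_k$. They are therefore uncorrelated with mean $\theta$, and (4.2) gives $\mathrm E(\theta_u-\theta)^2\le440/S$.

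On the event $|\tilde\theta-\theta|\le s$, projection cannot increase the error, and $\hat u$ is one of at most five grid points within $2s$ of $\theta$. This event contributes at most $2200/S$ to the MSE.

For the complementary event, write $\tilde\theta-\theta=\nu+\xi$, where $\nu$ is the weighted noise and $\xi$ is the weighted rounding error. By (4.2), $\mathrm E\nu^2\le1/(2S)$. Given the observations, $\xi$ is a sum of independent zero-mean terms of size $O(1/K)$, so $\mathrm E\xi^4=O(K^{-2})$. When $|\nu+\xi|>s$, either $|\xi|\le|\nu|$, or $|\xi|>\max\{|\nu|,s/2\}$. In both cases,

$$(\bar\theta_K-\theta)^2\le4(\nu+\xi)^2\le16\nu^2+64\xi^4/s^2.$$

The total MSE is thus at most $2208/S+O(K^{-2})$, which is at most $2250/S$ for large $K$. Finally, $R_k\Delta_k\le4R_k^{N_k/(N_k-1)}$. $\square$

### 4.3 Optimality of the Exponent

Each quantizer above is useful only near its center. One might hope to serve many centers at once with periodic or otherwise irregular quantizers. The next theorem shows that, for fixed message lengths, this gains at most a constant factor. The vertex count in its proof is analogous to the counting of faces in lower bounds for extended formulations [10].

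**Theorem 4.3.** *For large $K$, even with independent noises,*

$$D_K\ge\frac1{1400}\left(\sum_{k=1}^K\frac{2^{N_k}R_k^{-N_k/(N_k-1)}}{\sigma_k^2}\right)^{-1}.$$

**Proof.** Fix a quantizer $Q$ with $N$ symbols, and rescale so that $\sigma=1$, $V=R$ and $\delta\le1$. We may assume $\beta(Q)>0$. Let $(u,g,\Lambda)$ satisfy (3.1)–(3.2). We derive two lower bounds on $\Lambda$.

First we count the values of $g$. At the input $x=u+d$, where $d\in\delta\mathbb Z\cap[1,R/4]$, the variable $Z=g(m)$ has mean $d$ and second moment at most $9\Lambda d^2$. Hence

$$\mathrm E(Z;\,Z\le d/2)\le d/2,\qquad\mathrm E(Z;\,Z>18\Lambda d)<d/2,$$

so $g$ takes a value in $(d/2,18\Lambda d]$. Put $a=72\Lambda$, which is at least $18$ by (3.3). For any $r\in[1/2,R/8]$, we can choose such a $d$ in $[2r,4r]$. Thus $g$ takes a value in $(r,ar]$. The input $u-d$ likewise gives a value in $[-ar,-r)$, and the input $u$ gives a value of modulus at most $2\sqrt\Lambda\le\sqrt a$.

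If $a^{(N-1)/2}\le R/8$, the choices $r=a^{1/2},a^{3/2},\dots,a^{(N-1)/2}$ would give $N+1$ distinct values in all. This is impossible, so $a>(R/8)^{2/(N-1)}$ and

$$\Lambda\ge\Lambda_0:=\max\{1/4,\ R^{2/(N-1)}/68^2\}.\tag{4.3}$$

Next we count the locations at which $\Lambda$ can be small. Let $\mathcal V\subset\mathbb R^N$ be the span of the vectors $Q(\cdot|x)$, $x\in\mathcal X$. Let $\Pi$ be the polytope of probability vectors in $\mathcal V$. A vertex of $\Pi$ is determined by its support, so there are at most $2^N$ vertices.

The linear functional $\ell(p)=\sum_m(g(m)+u)p(m)$ maps $Q(\cdot|x)$ to $x$. Its restriction to $\mathcal V$ is therefore independent of $u$ and $g$. Let $T$ be the set of its values at the vertices of $\Pi$. This set depends only on $Q$, and $|T|\le2^N$. At every vertex $p$, Jensen's inequality gives

$$\sum_mg(m)^2p(m)\ge(\ell(p)-u)^2\ge\operatorname{dist}(u,T)^2.$$

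Since $Q(\cdot|u)$ is a convex combination of vertices, (3.2) at $x=u$ implies

$$4\Lambda\ge\operatorname{dist}(u,T)^2.\tag{4.4}$$

Put $f(y)=\min\{1/\Lambda_0,4/y^2\}$. By (4.3)–(4.4), $1/\Lambda(Q,u)\le\sum_{t\in T}f(u-t)$. Since $f$ is unimodal,

$$\delta\sum_{u\in\Theta}f(u-t)\le\frac\delta{\Lambda_0}+\int_{\mathbb R}f=\frac\delta{\Lambda_0}+\frac8{\sqrt{\Lambda_0}}\le\frac{10}{\sqrt{\Lambda_0}}.$$

Using $\delta|\Theta|\ge R/2$, we obtain

$$\beta(Q)\le\frac{20\cdot2^N}{R\sqrt{\Lambda_0}}\le1360\cdot2^NR^{-N/(N-1)}.$$

Lemma 3.1 completes the proof. $\square$

For one-bit messages, the minimax MSE of a large network therefore has order $V^2/K$, however small the variances are. A second bit improves the order to $V^{4/3}\sigma^{2/3}/K$.

## 5 A Universal DES for the Long Message Case

When the alphabet is larger than $C$, a sensor can choose some of the digits of its observation at random and tell the fusion center which ones it chose.

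### 5.1 Probabilistic Quantization with Overlapping Digits

We use modulo quantization with side information at the decoder, as in [11], together with a telescoping sum over scales, as in [5]. To obtain a sharp constant, we choose the terms of this sum so that they have almost no cancellation.

Rescale so that $\sigma=1$. Fix an integer $A\ge4$, and set

$$B=2^A,\qquad L=\lceil\log_B(6R)\rceil,\qquad s_j=B^j/A.$$

For $0\le j<L$, let $\hat x_j$ be the result of rounding $x$ to $s_j\mathbb Z$. The $j$th *digit* is the residue of $\hat x_j/s_j$ modulo $2A^2B$.

**Lemma 5.1.** *For each $u\in[-R,R]$, there are functions $\phi_0,\dots,\phi_{L-1}$ such that $\phi_j(\hat x_j)$ is determined by the $j$th digit and, for all $|x|\le2R$,*

$$\sum_j\mathrm E\,\phi_j(\hat x_j)=x-u,\qquad\sum_j|\phi_j(\hat x_j)|\le\left(1+\frac{11}A\right)|x-u|+\frac1A.\tag{5.1}$$

**Proof.** Let $\psi$ be the odd function of period $2A^2$ that linearly interpolates $(0,0)$, $(A,A)$ and $(A^2,0)$. It is 1-Lipschitz, is bounded by $A$ in modulus, and satisfies $-1/A\le\psi(t)/t\le1$ for $t\ne0$.

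For $1\le j\le L$, let $a_j$ be a point of $s_j\mathbb Z$ nearest to $u$. Define

$$r_0=0,\qquad r_j(x)=a_j-u+s_j\,\psi\!\left(\frac{x-a_j}{s_j}\right),\qquad\phi_j=r_{j+1}-r_j.$$

For $j\ge1$, we have $|r_j|\le(A+\frac12)s_j$, and $r_j(x)=x-u$ whenever $|x-u|\le(A-\frac12)s_j$.

The function $\phi_j$ has period $2A^2Bs_j$, so the digit determines $\phi_j(\hat x_j)$. It is also affine between consecutive points of $s_j\mathbb Z$, so $\mathrm E\,\phi_j(\hat x_j)=\phi_j(x)$. These means sum to $r_L(x)$, which equals $x-u$ because $|x-u|\le3R\le As_L/2$.

For the inequality, put $d=x-u$, and let $j\ge0$ be the least index with $|d|\le As_{j+1}/2$. For $i>j$, we have $|\hat x_i-u|\le(A/2+1)s_i\le(A-\frac12)s_i$, and hence $\phi_i(\hat x_i)=0$. Similarly, $r_{j+1}(\hat x_j)=\hat x_j-u$. If $j=0$, the sum in (5.1) is therefore at most $|d|+1/A$.

If $j\ge1$, then $s_j<2|d|/A$. The Lipschitz property gives

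$$|\phi_j(\hat x_j)|\le|d-r_j(x)|+2s_j$$

and

$$\sum_{i<j}|\phi_i(\hat x_i)|\le|r_j(x)|+s_{j-1}+(2A+1)\sum_{i<j}s_i\le|r_j(x)|+s_j,$$

where we used $B-1\ge2A+2$. Write $r_j(x)=a_j-u+\tau(x-a_j)$ with $-1/A\le\tau\le1$. Then

$$|d-r_j(x)|+|r_j(x)|\le\left(1+\frac2A\right)|x-a_j|+\frac{s_j}2\le\left(1+\frac2A\right)|d|+\frac54s_j.$$

The total is at most $(1+2/A)|d|+\frac{17}4s_j\le(1+11/A)|d|$. $\square$

### 5.2 A Universal DES with Randomly Selected Digits

Each sensor applies the preceding construction in units of its own $\sigma_k$. Let

$$q_k=\min\left\{L_k,\ \left\lfloor\frac{b_k-\log L_k}{A+1+2\log A}\right\rfloor\right\},$$

and suppose that $q_k\ge1$.

- The first $\lceil\sqrt K\rceil$ sensors are pilots. Every other sensor privately chooses $J_k$ uniformly in $\{0,\dots,L_k-1\}$. It sends $J_k$ and the digits numbered $J_k,\dots,J_k+q_k-1$ modulo $L_k$. This uses at most $L_k(2A^2B)^{q_k}\le2^{b_k}$ symbols.
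- The fusion center projects the average of the pilot values onto $[-V,V]$, obtaining $\hat u$. Using Lemma 5.1 with $u=\hat u/\sigma_k$, it forms
$$z_k=\hat u+\sigma_k\frac{L_k}{q_k}\sum_{j\text{ sent}}\phi_{k,j}(\hat x_{k,j}).$$
The output $\bar\theta_K$ is the average of the $z_k$ with weights proportional to $q_k/(L_k\sigma_k^2)$.

**Theorem 5.2.** *For every $\epsilon>0$, there are $A$ and $\kappa$ with the following property. If $C_k\ge\kappa$ and $w_k\ge\kappa$ for all $k$, then for large $K$, uniformly over (2.1)–(2.2),*

$$\mathrm E(\bar\theta_K-\theta)^2\le(1+\epsilon)\left(\sum_{k=1}^K\frac{\min\{1,w_k/C_k\}}{\sigma_k^2}\right)^{-1}.$$

**Proof.** The pilot values are uncorrelated with mean $\theta$, so $\mathrm E(\hat u-\theta)^2\le4V^2/\sqrt K$.

Each digit is sent with probability $q_k/L_k$. Hence, given $\hat u$ and all observations, the $z_k$ are independent with means $x_k$. Unconditionally, they are uncorrelated with mean $\theta$. Also,

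$$\Big(\sum_{j\text{ sent}}\phi_{k,j}\Big)^2\le\Big(\sum_{j\text{ sent}}|\phi_{k,j}|\Big)\Big(\sum_{\text{all }j}|\phi_{k,j}|\Big).$$

Averaging over $J_k$ and using (5.1) gives

$$\mathrm E(z_k-\hat u)^2\le\frac{L_k}{q_k}\,\mathrm E\left(\Big(1+\frac{11}A\Big)|x_k-\hat u|+\frac{\sigma_k}A\right)^2.$$

By Minkowski's inequality,

$$\mathrm E(z_k-\theta)^2\le(1+12/A)^2\,\sigma_k^2L_k/q_k+o(1)$$

uniformly as $K\to\infty$. The pilots are a vanishing fraction of the network, so

$$\mathrm E(\bar\theta_K-\theta)^2\le\big((1+12/A)^2+o(1)\big)\left(\sum_{k=1}^K\frac{q_k}{L_k\sigma_k^2}\right)^{-1}.\tag{5.2}$$

Since $L_k\le C_k/A+2\le C_k$,

$$\frac{q_k}{L_k}\ge\min\left\{1,\ \frac{w_k/(A+1+2\log A)-1}{C_k/A+2}\right\}.$$

Choose $A$ large, and then $\kappa$ large. $\square$

### 5.3 Optimality of the Asymptotic Efficiency

The DES above spends about $\log C$ bits on the index $J$, which says nothing about the observation. We now show that no quantizer can avoid this expense. The following lemma, proved in the appendix, bounds $1/\Lambda$ by mutual information on an arbitrary large set of inputs.

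**Lemma 5.3.** *For every $\eta>0$, there are $\alpha>0$ and $R_0$ with the following property. Let $\sigma=1$, $R\ge R_0$ and $\delta\le1$. Let $H\subset\Theta$ satisfy $\delta|H|\ge R^{1-\alpha}$. If $X$ is uniform on $H$ and $M$ is the output of any quantizer $Q$ with input $X$, then, in bits,*

$$I(X;M)\ge(1-\eta)\,C\min_{u\in H}\frac1{\Lambda(Q,u)}.$$

**Theorem 5.4.** *For every $\epsilon>0$, there is $\kappa$ with the following property. If $C_k\ge\kappa$ and $w_k\ge\kappa$ for all $k$, then for large $K$, even with independent noises,*

$$D_K\ge(1-\epsilon)\left(\sum_{k=1}^K\frac{\min\{1,w_k/C_k\}}{\sigma_k^2}\right)^{-1}.$$

**Proof.** Fix $0<\eta<1/2$, and take $\alpha$ from Lemma 5.3. Let $Q$ have $N=C2^w$ symbols, and rescale so that $\sigma=1$. We partition $\Theta$ into few classes such that an input $X$ confined to any one class satisfies

$$I(X;M)\le w+2\log w+2.\tag{5.3}$$

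If $w>\sqrt C$, a single class suffices, since $\log N=w+\log C\le w+2\log w$.

Otherwise put $n=\lfloor C/w^2\rfloor\ge C/(2w^2)$. Classify $u$ by the integer vector $(\lfloor nQ(m|u)\rfloor)_m$, whose entries sum to at most $n$. In a class with vector $(i_m)$, let $p(m)$ be the distribution proportional to $i_m+1$. Every $u$ in this class satisfies

$$Q(m|u)\le\frac{i_m+1}n\le\left(1+\frac Nn\right)p(m).$$

Mutual information is at most the mean relative entropy of $Q(\cdot|X)$ with respect to $p$. Thus $I(X;M)\le\log(1+N/n)$, which implies (5.3). The number of classes is at most $\binom{N+n}n$, and

$$\log\binom{N+n}n\le n\big(2+\log(1+N/n)\big)\le\frac{C\,(w+2\log w+4)}{w^2}.$$

In either case, refine the partition according to $\lfloor C/\Lambda(Q,u)\rfloor$. By (3.3), this multiplies the number of classes by at most $4C+1$. For large $\kappa$, there are then at most $R^{\alpha/2}$ classes.

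The classes $H$ with $\delta|H|<R^{1-\alpha}$ make up a fraction at most $2R^{-\alpha/2}$ of $\Theta$. Lemma 5.3 and (5.3) apply to every other class, and $1/\Lambda$ varies by at most $1/C$ within it. Hence, for large $\kappa$,

$$\beta(Q)\le\frac{w+2\log w+2}{(1-\eta)C}+\frac1C+8R^{-\alpha/2}\le(1+2\eta)\frac wC.$$

By (3.3), we also have $\beta(Q)\le1+2\eta$ for large $\kappa$. Taking $\eta$ small and applying Lemma 3.1 proves the theorem. $\square$

**Corollary 5.5.** *Suppose that all sensors have type $(\sigma,b)$. As $R\to\infty$, the optimal asymptotic efficiency has order $R^{-2^b/(2^b-1)}$ if $b$ is fixed. It is $R^{-1+o(1)}$ if $b\to\infty$ and $w\to-\infty$, and $(1+o(1))\min\{1,w/C\}$ if $w\to+\infty$.*

**Proof.** The first two statements follow from Theorems 4.2 and 4.3, using $2^N=R^{2^w}$ for the second. The last follows from Theorems 5.2 and 5.4. $\square$

The transition takes only a bounded number of bits. The efficiency is $O(R^{-1/2})$ when $w\le-1$, and is at least of order $1/\log R$ once $w$ exceeds an absolute constant. At the other end, the least message length that attains the factor $25/8$ of [3] in our model is $(8/25+o(1))C$.

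**Remark 5.6.** The overhead is due to inhomogeneity. Suppose that the sensors have one type and the noises are i.i.d. Assign the indices $J_k$ in rotation instead of transmitting them, and discard fewer than $L$ sensors to complete the last cycle. Given $\hat u$, the $z_k$ are independent, their means average to $\theta$, and their average second moment about $\hat u$ obeys the same bound as before. Thus (5.2) holds without the term $\log L$ in the definition of $q$. With $A=4$, nine bits then give asymptotic efficiency at least $1/(4C+32)$. When the distributions may differ, Theorem 4.3 limits nine bits to efficiency $O(2^{-C})$, even under a common variance bound.

## 6 Conclusion

We have characterized the cost of fixed-length messages in large inhomogeneous networks at high SNR, for bounded noises and local randomization. For a fixed alphabet of size $N=2^b$, the loss relative to BLUE has order $(V/\sigma)^{N/(N-1)}$. After an overhead of about $\log C$ bits, each further bit adds approximately $1/C$ to the efficiency, until the efficiency approaches one. This gives an operational meaning to the virtual channel capacity of [3].

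Our lower bounds let $K$ grow first, and give no explicit network size at which they take effect. They also treat $\sigma_k^2$ as an upper bound, and do not cover fusion rules that exploit an exactly known variance. Extending the results in these two directions is left for future work.

## Appendix: Proof of Lemma 5.3

We use natural logarithms in this proof. We may assume that $\Lambda(Q,u)$ is finite on $H$. Fix $\Lambda^*>\max_{u\in H}\Lambda(Q,u)$, and choose functions $g_u$, $u\in H$, satisfying (3.1)–(3.2) with $\Lambda^*$.

Let $Z$ be standard normal and independent of $(X,M)$, and put $Y_t=X+\sqrt tZ$. Define

$$\mu_0(t)=\mathrm E\big(X-\mathrm E(X|Y_t)\big)^2,\qquad\mu_1(t)=\mathrm E\big(X-\mathrm E(X|Y_t,M)\big)^2,$$

$$\rho(t)=1-\frac{\mu_0(t)}t\in[0,1],\qquad\zeta(t)=\frac{\|\operatorname{dist}(Y_t,H)\|_2+2}{\sqrt t}.$$

For a function $f$ of $t$, write

$$\langle f\rangle=\frac1{2\ln R}\int_1^{R^2}f(t)\,\frac{dt}t.$$

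The identity of Guo, Shamai and Verdú [12] states that $\frac d{dt}I(X;Y_t)=-\mu_0(t)/(2t^2)$ for any $X$ of finite variance. Apply it also conditionally on $M$, and use $I(M;Y_t)=I(X;Y_t)-I(X;Y_t|M)$. With the data processing inequality, this gives

$$I(X;M)\ge I(M;Y_1)-I(M;Y_{R^2})=\left\langle\frac{\mu_0-\mu_1}t\right\rangle\ln R.\tag{A.1}$$

Let $u(Y_t)$ be a point of $H$ nearest to $Y_t$, and set $G=g_{u(Y_t)}(M)$. Then $\mathrm E(G|X,Y_t)=X-u(Y_t)$. By (3.2) and Minkowski's inequality, $\mathrm EG^2\le\Lambda^*t(1+\zeta)^2$. Since $G$ is a function of $(Y_t,M)$,

$$\mu_0=\mathrm E\big[G\,(X-\mathrm E(X|Y_t))\big]=\mathrm E\big[G\,(\mathrm E(X|Y_t,M)-\mathrm E(X|Y_t))\big]\le\|G\|_2\sqrt{\mu_0-\mu_1}.$$

Consequently,

$$\frac{\mu_0-\mu_1}t\ge\frac{(1-\rho)^2}{\Lambda^*(1+\zeta)^2}\ge\frac{1-2\rho-2\zeta}{\Lambda^*}.\tag{A.2}$$

It remains to show that $\langle\rho\rangle$ and $\langle\zeta\rangle$ are small.

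The density of $Y_1$ is at most $2/(\delta|H|)\le2R^{\alpha-1}$. Hence

$$I(X;Y_1)\ge(1-\alpha)\ln R-\ln2-\tfrac12\ln(2\pi e).$$

Also, $I(X;Y_{R^2})\le\frac12\ln(1+\operatorname{Var}X/R^2)\le1$. The difference of these two informations is $\langle1-\rho\rangle\ln R$, so

$$\langle\rho\rangle\le\alpha+4/\ln R.\tag{A.3}$$

Let $f_t$ be the density of $Y_t$. We have $f_t'(y)/f_t(y)=(\mathrm E(X|Y_t=y)-y)/t$. By orthogonality, $\mathrm E(Y_t-\mathrm E(X|Y_t))^2=t\rho(t)$. Therefore

$$\int|f_t'(y)|\,dy\le\sqrt{\rho(t)/t}.$$

Take $\alpha<1$ and put $\lambda=\alpha^{1/4}$. The distribution of $Y_t$ is obtained from that of $Y_{\lambda^2t}$ by an independent shift of mean modulus at most $\sqrt t$. Their total variation distance is thus at most $\sqrt{\rho(\lambda^2t)}/(2\lambda)$. Since $\operatorname{dist}(Y_{\lambda^2t},H)\le\lambda\sqrt t\,|Z|$, Chebyshev's inequality gives

$$p(t):=\mathrm P\big(\operatorname{dist}(Y_t,H)>\sqrt{\lambda t}\big)\le\lambda+\frac{\sqrt{\rho(\lambda^2t)}}{2\lambda}.$$

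Because $0\le\rho\le1$, we have $\langle\rho(\lambda^2\,\cdot)\rangle\le\langle\rho\rangle+\ln(1/\lambda)/\ln R$. By (A.3), this is at most $4\alpha$ for $R$ large in terms of $\alpha$. Jensen's inequality now gives $\langle p\rangle\le2\lambda$.

Finally, $\operatorname{dist}(Y_t,H)\le\sqrt t\,|Z|$ and $\mathrm EZ^4=3$ imply

$$\mathrm E\operatorname{dist}(Y_t,H)^2\le t\big(\lambda+\sqrt{3p(t)}\big).$$

Applying Jensen's inequality again,

$$\langle\zeta\rangle\le\big(\lambda+\sqrt{6\lambda}\big)^{1/2}+\frac2{\ln R}\le2\alpha^{1/16}+\frac2{\ln R}.\tag{A.4}$$

By (A.3)–(A.4), we can choose $\alpha$ small and then $R_0$ large, depending only on $\eta$, so that $2\langle\rho\rangle+2\langle\zeta\rangle\le\eta$. Then (A.1)–(A.2) give $I(X;M)\ge(1-\eta)\ln R/\Lambda^*$. Letting $\Lambda^*$ decrease to $\max_{u\in H}\Lambda(Q,u)$ and converting to bits proves the lemma. $\square$

## References

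[1] Z.-Q. Luo, "Universal Decentralized Estimation in a Bandwidth Constrained Sensor Network," *IEEE Transactions on Information Theory*, Vol. 51, 2005.

[2] J.-J. Xiao, Z.-Q. Luo and G.B. Giannakis, "Performance Bounds for the Rate-Constrained Universal Decentralized Estimators," *IEEE Signal Processing Letters*, Vol. 14, 2007.

[3] Z.-Q. Luo and J.-J. Xiao, "Decentralized Estimation in an Inhomogeneous Sensing Environment," revised manuscript, December 2004; journal version in *IEEE Transactions on Information Theory*, Vol. 51, 2005.

[4] I. Lau and J. Scarlett, "Order-Optimal Sequential 1-Bit Mean Estimation in General Tail Regimes," arXiv:2604.07796, 2026.

[5] Y. Miao, "Universal Refinement without Interaction: Order-Optimal 1-Bit Mean Estimation," arXiv:2607.24358, 2026.

[6] I. Lau and J. Scarlett, "Non-Adaptive 1-Bit Mean Estimation: Minimax Rates and the Sample–Interval Tradeoff," arXiv:2609.08564, 2026.

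[7] I. Newman, "Private vs. Common Random Bits in Communication Complexity," *Information Processing Letters*, Vol. 39, 1991.

[8] M. Sion, "On General Minimax Theorems," *Pacific Journal of Mathematics*, Vol. 8, 1958.

[9] R.D. Gill and B.Y. Levit, "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, Vol. 1, 1995.

[10] M.X. Goemans, "Smallest Compact Formulation for the Permutahedron," *Mathematical Programming*, Vol. 153, 2015.

[11] P. Mayekar, A.T. Suresh and H. Tyagi, "Wyner-Ziv Estimators: Efficient Distributed Mean Estimation with Side Information," arXiv:2011.12160, 2020.

[12] D. Guo, S. Shamai and S. Verdú, "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Transactions on Information Theory*, Vol. 51, 2005.
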